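\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}

\title{How much memory can the error test of the inertial hybrid proximal-extragradient algorithm have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The inertial hybrid proximal-extragradient algorithm of Bo\c{t} and Csetnek measures its errors against the current step and the preceding one. We allow an error of $\sigma$ times the longest among the current and the $m$ preceding steps, and ask up to which tolerance $\sigma^*$ convergence holds for all maximally monotone operators with a zero. The inertial parameters are nondecreasing and bounded by a fixed $\alpha<1/3$. For constant step sizes we prove that $1/\sigma^*=\frac{1-\alpha}{1-3\alpha}\sqrt{\ln m}+O(1)$. If the step sizes vary within a factor $\kappa$, then $1/\sigma^*$ is of exact order $\kappa\sqrt{\ln(1+m/\kappa^2)}$, which becomes $\sqrt m$ when they are only bounded from below. The logarithmic obstruction comes from skew linear operators. For subdifferentials and step sizes in a fixed compact interval of positive numbers, one positive tolerance works for all $m$.

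\section{Introduction}

Let $T$ be a maximally monotone operator on a real Hilbert space $\HH$. The proximal point algorithm $x^{k+1}=(\id+c_kT)^{-1}x^k$ approaches a zero of $T$ (see \cite{rock}), but its subproblems can rarely be solved exactly. The \emph{hybrid proximal-extragradient algorithm} of Solodov and Svaiter \cite{ss} accepts any approximate solution whose error is at most a fixed fraction of the current step.

Bo\c{t} and Csetnek \cite{bc} combined this method with the inertial term of Alvarez and Attouch \cite{aa}. Their scheme chooses $v^k$ in the enlargement $T^{[\eps_k]}(y^k)$, sets
$$x^{k+1}=x^k+\alpha_k(x^k-x^{k-1})-c_kv^k,\qquad r^k=y^k-x^{k+1},$$
and requires that
\begin{equation}\label{bc}
2c_k\eps_k+\|r^k\|^2+4\alpha_k\|r^{k-1}\|^2\le\sigma^2\|y^k-x^k\|^2+4\alpha_k\sigma^2\|y^{k-1}-x^{k-1}\|^2 .
\end{equation}
For step sizes bounded away from zero and nondecreasing $\alpha_k\in[0,\alpha]$ with $\alpha(5+4\sigma^2)+\sigma^2<1$, they proved square summability of the steps and weak convergence to a zero.

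The distinctive feature of \eqref{bc} is its \emph{memory}: an earlier step can pay for the present error. The later inertial methods in \cite{am,aegm} admit more inertia, but their tests refer to the current step only. So does the test for which the sharp tolerance $1/\sqrt5$ was found in \cite{al}. Tests involving a maximum over several earlier iterations are familiar from nonmonotone line searches \cite{gll} and inexact Newton methods \cite{bon}. We know of no analysis of their limits for monotone inclusions.

In this note we determine how far the memory in \eqref{bc} can be extended. If the error may be charged to any of the last $m+1$ steps, then one step can be charged $m+1$ times, and Fej\'er-type arguments give convergence for tolerances of order $m^{-1/2}$. We show that this order cannot be improved under the step size assumption of \cite{bc}. For bounded step sizes, however, the true order is $(\ln m)^{-1/2}$, so that the admissible memory is exponential in $\sigma^{-2}$ instead of linear. We describe the whole transition between these regimes and find the exact leading constant for constant step sizes. All results assume nondecreasing inertial parameters bounded by some $\alpha<1/3$.

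Our examples use the errors to excite rotations of many different speeds, which together produce one long step. Single rotations are well-known worst cases for proximal methods, see \cite{gy}. The matching convergence proofs compare the iterates with a moving point of the graph of $T$. Moving comparison points, and logarithms arising from harmonic sums, are known from the last-iterate analysis of subgradient methods \cite{sz,hlpr,zg}. Those arguments rely on function values, which are not available here.

\section{Preliminaries}

We follow the terminology of \cite{book}. The graph and the set of zeros of a maximally monotone operator $T$ are denoted by $\gr T$ and $\zer T$. For $c>0$ the resolvent $J_{cT}=(\id+cT)^{-1}$ is single-valued and everywhere defined. The $\eps$-enlargement of \cite{bis} is
$$T^{[\eps]}(y)=\{v\in\HH:\la v-w,y-u\ra\ge-\eps\ \ \forall(u,w)\in\gr T\},$$
and $T^{[0]}=T$. The space $\HH^2$ carries the norm $\|(P,B)\|^2=\|P\|^2+\|B\|^2$. Throughout the paper
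$$0\le\alpha<\frac13,\qquad \eta=\frac{1-3\alpha}{1-\alpha}\in(0,1-\alpha].$$
Unless stated otherwise, $C$ denotes a positive constant which depends only on $\alpha$ and may change from one occurrence to the next.

\begin{lemma}[Opial, see \cite{book}]\label{opial}
Let $\Omega\subseteq\HH$ be nonempty. If $\lim_k\|x^k-z\|$ exists for all $z\in\Omega$ and all weak sequential cluster points of $(x^k)$ lie in $\Omega$, then $(x^k)$ converges weakly to a point of $\Omega$.
\end{lemma}

\begin{lemma}[G\"uler {\cite[Section 2]{gu}}]\label{guler}
Let $f$ be proper, convex and lower semicontinuous, $\xi^j=J_{h_j\partial f}(\xi^{j-1})$ with $h_j>0$, $w^n=(\xi^{n-1}-\xi^n)/h_n$ and $t=h_1+\dots+h_n$. Then for all $u\in\HH$
$$f(\xi^n)-f(u)\le\frac{\|u-\xi^0\|^2-\|u-\xi^n\|^2}{2t}-\frac t2\|w^n\|^2 .$$
\end{lemma}

If $w\in\partial f(u)$, the left-hand side is at least $\la w,\xi^n-u\ra\ge-\frac t2\|w\|^2-\frac1{2t}\|\xi^n-u\|^2$. Hence
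\begin{equation}\label{smooth}
\|w^n\|^2\le\|w\|^2+\|\xi^0-u\|^2/t^2 .
\end{equation}

The last lemma of this section describes one inertial step.

\begin{lemma}\label{step}
Let $a\in[0,\alpha]$, $\eps\ge0$, $P,B,\Delta,r\in\HH$, $Z=(P,B)$ and $Z^+=(P^+,B^+)=(P+\Delta,\,a(B+\Delta))$. Suppose that $\la\Delta,P^+-B^++r\ra\le\eps/(1-\alpha)$ and put $e=\|r\|^2+2\eps$. Then:
\begin{itemize}
\item[(a)] $\|Z^+\|^2\le\|Z\|^2+e/\eta$;
\item[(b)] if $e=0$, then $\|Z^+\|^2\le\|Z\|^2-\eta\|Z^+-Z\|^2$;
\item[(c)] $\|Z^+\|^2\le\|Z\|^2-\frac\eta2\|Z^+-Z\|^2+\frac{2e}\eta\le\|P\|^2+(1-\frac\eta5)\|B\|^2+\frac{2e}\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Expanding both sides gives the identity
$$\|Z^+\|^2-\|Z\|^2=2\la\Delta,P^+-B^+\ra-\frac{1-3a}{1-a}\|\Delta\|^2-\frac{1+a}{1-a}\|B^+-B\|^2 .$$
Its right-hand side is at most $2\eps/\eta-2\la\Delta,r\ra-\eta\|\Delta\|^2-\|B^+-B\|^2$. This yields (b) and, by Young's inequality, (a) and the first inequality in (c). The second one follows from $(1-a)B=a\Delta-(B^+-B)$, which gives $\|B\|^2\le\frac{1+a^2}{(1-a)^2}\|Z^+-Z\|^2\le\frac52\|Z^+-Z\|^2$.
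\end{proof}

\section{An inertial hybrid proximal point algorithm with long memory}

We study the following scheme, in which $m\ge1$ is an integer, $\sigma\ge0$ and $\kappa\in[1,+\infty]$.

\begin{algorithm}\label{alg}
Choose $x^0,x^1\in\HH$, $\underline c>0$, real step sizes with $\underline c\le c_k\le\kappa\underline c$ and a nondecreasing sequence $(\alpha_k)_{k\ge1}$ in $[0,\alpha]$. For $k\ge1$:
\begin{itemize}
\item[(i)] find $y^k$, $\eps_k\ge0$ and $v^k\in T^{[\eps_k]}(y^k)$ such that
\begin{equation}\label{test}
2c_k\eps_k+\|c_kv^k+y^k-x^k-\alpha_k(x^k-x^{k-1})\|^2\le\sigma^2\max_{\substack{k-m\le j\le k\\ j\ge1}}\|y^j-x^j\|^2;
\end{equation}
\item[(ii)] set $x^{k+1}=x^k+\alpha_k(x^k-x^{k-1})-c_kv^k$.
\end{itemize}
\end{algorithm}

We call a run \emph{convergent} if it satisfies both conclusions of the main theorem of \cite{bc}: the series $\sum_k(\|x^{k+1}-x^k\|^2+\|y^k-x^k\|^2+\|v^k\|^2+\eps_k)$ is finite, and $(x^k)$ converges weakly to a zero of $T$. A tolerance $\sigma$ is \emph{admissible} if all runs are convergent, for every $\HH$ and every maximally monotone $T$ with $\zer T\ne\emptyset$. Let $\sigma^*(\alpha,\kappa,m)$ be the supremum of the admissible tolerances. Put
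$$\Psi(\kappa,m)=\kappa\sqrt{\ln(1+m/\kappa^2)}\quad(\kappa<+\infty),\qquad\Psi(+\infty,m)=\sqrt m,$$
and note that
\begin{equation}\label{psi}
(\ln2)\min\{\kappa^2,m\}\le\Psi(\kappa,m)^2\le m .
\end{equation}

\begin{theorem}\label{main}
Let $0\le\alpha<1/3$. There is a constant $C$, depending only on $\alpha$, such that for all $m\ge1$ and $\kappa\in[1,+\infty]$:
\begin{itemize}
\item[(i)] $\displaystyle\left|\frac1{\sigma^*(\alpha,1,m)}-\frac{1-\alpha}{1-3\alpha}\sqrt{\ln m}\,\right|\le C$;
\item[(ii)] $\displaystyle C^{-1}\Psi(\kappa,m)\le\frac1{\sigma^*(\alpha,\kappa,m)}\le C\,\Psi(\kappa,m)$;
\item[(iii)] $\sigma^*(0,+\infty,m)=1/\sqrt{m+1}$, and this value is not admissible.
\end{itemize}
\end{theorem}

In all our examples $(x^k)$ fails to converge to a zero. The theorem therefore remains true if the summability requirement is dropped from the definition of $\sigma^*$.

\begin{theorem}\label{convex}
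For $0\le\alpha<1/3$ and $\kappa<+\infty$ there is $\sigma_0=\sigma_0(\alpha,\kappa)>0$ with the following property. If $f$ is proper, convex and lower semicontinuous and has a minimizer, $T=\partial f$ and $\sigma\le\sigma_0$, then every run of Algorithm \ref{alg} is convergent, for every $m\ge1$.
\end{theorem}

\subsection{Relation to other error criteria}

Write
$$d^k=x^k-x^{k-1},\quad p^k=y^k-x^k,\quad r^k=y^k-x^{k+1},\quad e_k=\|r^k\|^2+2c_k\eps_k .$$
Then $p^k=d^{k+1}+r^k$, and $e_k$ is the left-hand side of \eqref{test}.

(i) The \emph{test of Solodov and Svaiter} is $e_k\le\sigma^2\|p^k\|^2$ with $\alpha=0$. It corresponds to $m=0$.

(ii) The \emph{test of Bo\c{t} and Csetnek} \eqref{bc} implies \eqref{test} with $m=1$ and tolerance $\sigma\sqrt{1+4\alpha}$. Our results concern the dependence on $m$ and $\kappa$. They do not replace the explicit condition of \cite{bc} for that test.

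(iii) The weights in \eqref{bc} depend on $k$. A general \emph{weighted test} $e_k\le\sum_{j=0}^m\sigma_{k,j}^2\|p^{k-j}\|^2$ with $\sum_j\sigma_{k,j}^2\le\sigma^2$ implies \eqref{test}. Conversely, every run of Algorithm \ref{alg} satisfies such a test. Thus $\sigma^*$ is the critical tolerance for this whole class.

(iv) A \emph{frozen tolerance} fits as well: after step $k$ one solves the next $m$ subproblems to the accuracy $\sigma^2\|p^k\|^2$, which is known in advance. Our main examples are of this kind.

\subsection{Convergence analysis}

In this subsection we fix a run and suppose that $\zer T\neq\emptyset$. Replacing $(T,v^k,\eps_k,c_k)$ by $(\underline cT,\underline cv^k,\underline c\eps_k,c_k/\underline c)$, we may assume that $\underline c=1$. Put
$$S_k=\|d^{k+1}\|^2+\|v^k\|^2+e_k,$$
so that $\|p^k\|^2\le2S_k$. For every $l\ge1$ there is a pair
\begin{equation}\label{minty}
(u,w)\in\gr T\quad\text{with}\quad\|w\|^2+\|x^{l+1}-u\|^2\le CS_l .
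\end{equation}
Indeed, for $u=J_T(y^l+v^l)$ and $w=y^l+v^l-u$ the definition of the enlargement gives $\|y^l-u\|^2=\|v^l-w\|^2\le\eps_l\le e_l$.

As in the work of Attouch and Cabot \cite{ac}, we use the sums $\tau_k=\sum_{j\ge k}\alpha_k\cdots\alpha_j$. They satisfy $\tau_k=\alpha_k(1+\tau_{k+1})$ and $\tau_k\le\tau:=\alpha/(1-\alpha)=(1-\eta)/2$. With
$$b^k=\tau_kd^k,\quad X^k=x^k+b^k,\quad h_k=(1+\tau_{k+1})c_k\le\frac{c_k}{1-\alpha},\quad a_k=\frac{\tau_{k+1}}{1+\tau_{k+1}}\le\alpha$$
we have $b^k-h_kv^k=(1+\tau_{k+1})d^{k+1}$, and therefore
\begin{equation}\label{state}
X^{k+1}=X^k-h_kv^k,\qquad b^{k+1}=a_k(b^k-h_kv^k),\qquad y^k=X^{k+1}-b^{k+1}+r^k .
\end{equation}

\begin{lemma}\label{energy}
There is a number $D$, depending on the run, such that $\sum_{k=1}^nS_k\le D+C\sum_{k=1}^ne_k$ for all $n$. If $\sum_ke_k<+\infty$, then the run is convergent.
\end{lemma}

\begin{proof}
Let $z\in\zer T$ and $Z^k=(X^k-z,b^k)$. Since $\la v^k,y^k-z\ra\ge-\eps_k$, relation \eqref{state} and Lemma \ref{step}(c), applied with $\eps=c_k\eps_k$, give
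$$\|Z^{k+1}\|^2+\frac\eta2\|Z^{k+1}-Z^k\|^2\le\|Z^k\|^2+\frac{2e_k}\eta .$$
As $S_k\le3\|Z^{k+1}-Z^k\|^2+e_k$, the first claim follows by summation.

If $\sum_ke_k<+\infty$, then $\sum_kS_k<+\infty$ and $\|Z^k\|$ converges. Since $b^k\to0$, so does $\|x^k-z\|$. Let $x$ be a weak sequential cluster point of $(x^k)$, hence of $(y^k)$. Passing to the limit in $\la v^k-w,y^k-u\ra\ge-\eps_k$ for $(u,w)\in\gr T$, we get $0\in T^{[0]}(x)=Tx$. Lemma \ref{opial} concludes the proof.
\end{proof}

To go beyond tolerances of order $m^{-1/2}$, we have to show that a single step cannot be much longer than the recent steps are on average. For $N>2m$ let
$$M_N=\max_{N-2m\le j\le N}\|p^j\|,\qquad F_N=\frac1m\sum_{j=N-m}^{N-1}S_j .$$
By \eqref{test},
\begin{equation}\label{window}
e_k\le\sigma^2M_N^2\qquad(N-m\le k\le N).
\end{equation}
We also write $\alpha_\infty=\lim_k\alpha_k$. In view of Lemma \ref{energy} we may assume that $\sigma>0$.

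\begin{lemma}\label{closing}
There is a constant $C_1$, depending only on $\alpha$, with the following property. If $\rho\ge\sigma$ and $K\ge0$ satisfy $\rho+C_1\sigma(1+K)<1$ and
\begin{equation}\label{peak}
c_N^2\|v^N\|^2\le(1-\alpha_\infty)^2\left(\rho^2M_N^2+K^2F_N\right)\quad\text{for all large }N,
\end{equation}
then the run is convergent.
\end{lemma}

\begin{proof}
Let $R_N=(\rho^2M_N^2+K^2F_N)^{1/2}$. From $p^N=\alpha_N(p^{N-1}-r^{N-1})-c_Nv^N+r^N$ and \eqref{window} we obtain
$$\|p^N\|\le\alpha_\infty M_N+(1-\alpha_\infty)(R_N+3\sigma M_N)\le\alpha_\infty M_N+(1-\alpha_\infty)(1+3\sigma/\rho)R_N .$$
By convexity of the square,
\begin{equation}\label{contr}
\|p^N\|^2\le qM_N^2+16K^2F_N,\qquad q=\alpha_\infty+(1-\alpha_\infty)(\rho+3\sigma)^2 .
\end{equation}
For $C_1\ge3$ we have $1-q\ge\frac23(1-\rho-3\sigma)>\frac23C_1\sigma K$.

For $n\ge0$ let $I_n=\{nm+1,\dots,(n+1)m\}$, $A_n=\max_{k\in I_n}\|p^k\|^2$ and $\bar A_n=\max\{A_n,A_{n-1}\}$, where $A_{-1}=0$. For $n\ge1$ put
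$$\delta_n=\frac{16K^2}{(1-q)m}\sum_{k\in I_{n-1}\cup I_n}S_k .$$
For large $n$, \eqref{contr} gives $A_n\le q\max\{A_n,\bar A_{n-1}\}+(1-q)\delta_n$, and hence $A_n\le q\bar A_{n-1}+\delta_n$. Using this for $n-1$ and for $n$, we find
$$\bar A_n\le q\bar A_{n-2}+\delta_{n-1}+\delta_n .$$
We sum over $n$, apply Lemma \ref{energy} and use that $e_k\le\sigma^2\bar A_n$ for $k\in I_n$. This yields
$$(1-q)\sum_{n=0}^{\bar n}\bar A_n\le D'+\frac{CK^2\sigma^2}{1-q}\sum_{n=0}^{\bar n}\bar A_n$$
with $D'$ independent of $\bar n$. If $C_1$ is large enough, then $CK^2\sigma^2<(1-q)^2$. Thus $\sum_n\bar A_n<+\infty$, so $\sum_ke_k<+\infty$ and Lemma \ref{energy} applies.
\end{proof}

We first establish \eqref{peak} for constant step sizes, where the leading constant matters.

\begin{proposition}\label{const}
If $\kappa=1$, then \eqref{peak} holds with $\rho=\sigma(\eta^{-1}\sqrt{\ln m}+C)$ and $K=C$.
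\end{proposition}

\begin{proof}
Put $a=\alpha_\infty$. We say that $Z^+=(X^+,b^+)$ is an \emph{$e$-step} from $Z=(X,b)$ if
$$X^+=X-\frac v{1-a},\qquad b^+=a\Big(b-\frac v{1-a}\Big),\qquad v\in T^{[\eps]}(X^+-b^++r)$$
for some $v,r,\eps$ with $\|r\|^2+2\eps=e$. Since $X^+-b^+=X-ab-v$, there is exactly one $0$-step from $Z$, given by $X^+-b^+=J_T(X-ab)$. We denote it by $\Phi Z$ and set $G=\id-\Phi$. Parts (a) and (b) of Lemma \ref{step}, applied to the difference of two steps, show that for every $e$-step and all $U,U'\in\HH^2$
\begin{align}
\|Z^+-\Phi U\|^2&\le\|Z-U\|^2+e/\eta,\label{shadow}\\
\|\Phi U'-\Phi U\|^2&\le\|U'-U\|^2-\eta\|GU'-GU\|^2 .\label{aver}
\end{align}
If $U'=\Phi U+\zeta$, then $U'-U=\zeta-GU$ and $\Phi U'-\Phi U=\zeta-GU'$. So \eqref{aver} gives
\begin{equation}\label{shift}
\|GU'\|^2\le\|GU\|^2+2\la\zeta,GU'-GU\ra-\eta\|GU'-GU\|^2\le\|GU\|^2+\|\zeta\|^2/\eta .
\end{equation}
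For $\Lambda>0$ define
$$Q_\Lambda(Z)=\inf_{U\in\HH^2}\Big\{\|GU\|^2+\frac1\Lambda\|Z-\Phi U\|^2\Big\}.$$
The function $\sqrt{Q_\Lambda}$ is $\Lambda^{-1/2}$-Lipschitz, and $\|GZ\|^2\le Q_\eta(Z)$ by \eqref{shift}. Moreover, every $e$-step satisfies
\begin{equation}\label{Q}
Q_\Lambda(Z^+)\le Q_{\Lambda+\eta}(Z)+\frac e{\eta\Lambda}.
\end{equation}
To see this, take any $U$ and put $U'=\Phi U+\theta(Z-\Phi U)$ with $\theta=\eta/(\Lambda+\eta)$. By \eqref{shift} and \eqref{shadow},
$$\|GU'\|^2+\frac1\Lambda\|Z^+-\Phi U'\|^2\le\|GU\|^2+\Big(\frac{\theta^2}\eta+\frac{(1-\theta)^2}\Lambda\Big)\|Z-\Phi U\|^2+\frac e{\eta\Lambda},$$
and the expression in parentheses equals $1/(\Lambda+\eta)$.

Returning to the run, let
$$Y^k=(x^k,0)+\frac{\alpha_k}{1-a}(d^k,d^k),\qquad\widehat Y^k=(x^k,0)+\frac a{1-a}(d^k,d^k).$$
Then $\widehat Y^{k+1}$ is an $e_k$-step from $Y^k$, and $\|\widehat Y^{k+1}-Y^{k+1}\|\le C(a-\alpha_{k+1})\sqrt{S_k}$. Choose $l\in\{N-m,\dots,N-1\}$ with $S_l\le F_N$ and put
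$$q_k=Q_{\eta(N-k+1)}(Y^k)^{1/2}\qquad(l<k\le N).$$
Testing with $U=(u+w,0)$, where $(u,w)$ comes from \eqref{minty}, gives $q_{l+1}^2\le CF_N$. For $l<k<N$, \eqref{Q} and the Lipschitz property yield
$$q_{k+1}\le\Big(q_k^2+\frac{e_k}{\eta^2(N-k)}\Big)^{1/2}+C(a-\alpha_{k+1})\sqrt{S_k}.$$
Let $\gamma=\eta^{-1}\sqrt{1+\ln m}\ge1$. By induction, the triangle inequality in $\mathbb R^2$ and \eqref{window},
$$q_N\le R+Cm(a-\alpha_{N-m})\sqrt{F_N},\qquad R:=(\sigma^2\gamma^2M_N^2+CF_N)^{1/2}.$$
Since $m$ is fixed and $\alpha_k\to a$, the second summand is at most $R/\gamma$ for large $N$. Finally, \eqref{shadow} with $U=Z=Y^N$ and $\sqrt{e_N}\le\sigma M_N\le R/\gamma$ give
$$\frac{\|v^N\|}{1-a}\le\|\widehat Y^{N+1}-Y^N\|\le\|GY^N\|+\sqrt{e_N/\eta}\le q_N+\sqrt{e_N/\eta}\le\Big(1+\frac C\gamma\Big)R .$$
This is \eqref{peak} with $\rho=\sigma(\gamma+C)$ and $K=C$. It remains to note that $\gamma\le\eta^{-1}(\sqrt{\ln m}+1)$.
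\end{proof}

For variable step sizes there is no single map $\Phi$, and we construct the comparison points directly.

\begin{proposition}\label{var}
If $\kappa<+\infty$, then for all $1\le n\le N$ and $(u,w)\in\gr T$
$$c_N^2\|v^N\|^2\le C\kappa^2\Big(\|w\|^2+\frac{\|X^n-u\|^2+\|b^n\|^2}{\kappa^2+N-n}+\sum_{k=n}^N\frac{e_k}{\kappa^2+N-k}\Big).$$
\end{proposition}

\begin{proof}
Let $g_0=1$, $g_k=c_k+\alpha_kg_{k-1}$ and $\beta_k=\tau_kg_{k-1}$. Then $1\le g_k\le\frac32\kappa$, $0\le\beta_k\le\kappa$ and $\beta_k+h_k=(1+\tau_{k+1})g_k$. In particular,
\begin{equation}\label{beta}
\beta_{k+1}+g_k-\beta_k=h_k,\qquad\beta_{k+1}=a_k(\beta_k+h_k).
\end{equation}
For $n\le k\le N$ put
$$\Lambda_k=\Big(2+\frac{22}{\eta^2}\Big)\kappa^2-\tau g_{k-1}^2+\frac\eta2\sum_{j=k}^{N-1}g_j^2\ \ge\ \frac{22\kappa^2}{\eta^2}+\frac\eta2(N-k).$$
For $k<N$ we have $\Lambda_k-\Lambda_{k+1}=\tau(g_k^2-g_{k-1}^2)+\frac\eta2g_k^2\le2\kappa^2$. Together with $2\beta_kg_k\le\tau(g_{k-1}^2+g_k^2)$ and $\eta=1-2\tau$, this gives
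\begin{equation}\label{Lambda}
\Big(1-\frac\eta{10}\Big)\Lambda_k\le\Lambda_{k+1},\qquad\Lambda_{k+1}+g_k^2-2\beta_kg_k\ge\Lambda_k+\frac\eta2g_k^2 .
\end{equation}
Starting from $(u^n,w^n)=(u,w)$, we construct pairs $(u^k,w^k)\in\gr T$ for which the quantities
$$P^k=X^k-u^k+\beta_kw^k,\quad B^k=b^k+\beta_kw^k,\quad V_k=\|w^k\|^2+\frac{\|P^k\|^2+\|B^k\|^2}{\Lambda_k}$$
satisfy
\begin{equation}\label{V}
V_{k+1}\le V_k+\frac{2e_k}{\eta\Lambda_{k+1}}\qquad(n\le k<N).
\end{equation}

Given $(u^k,w^k)$, let $(u^{k+1},w^{k+1})\in\gr T$ solve the resolvent equation
$$u^{k+1}+\Big(g_k-\beta_k+\frac{\Lambda_{k+1}}{g_k}\Big)w^{k+1}=X^k+\frac{\Lambda_{k+1}}{g_k}w^k ,$$
whose parameter is positive because $\Lambda_{k+1}/g_k>\kappa\ge\beta_k$. With $\xi=(w^{k+1}-w^k)/g_k$ the equation reads
\begin{equation}\label{xi}
X^k-u^{k+1}-(g_k-\beta_k)w^{k+1}=\Lambda_{k+1}\xi .
\end{equation}
It follows that $u^{k+1}-u^k=P^k-\Lambda_{k+1}\xi-g_kw^{k+1}+\beta_kg_k\xi$. Monotonicity gives $\la u^{k+1}-u^k,\xi\ra\ge0$. As $2g_k\la w^{k+1},\xi\ra=\|w^{k+1}\|^2-\|w^k\|^2+g_k^2\|\xi\|^2$, we obtain
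\begin{equation}\label{w}
\|w^{k+1}\|^2\le\|w^k\|^2+2\la P^k,\xi\ra-(2\Lambda_{k+1}+g_k^2-2\beta_kg_k)\|\xi\|^2 .
\end{equation}
Next, let $\Delta=-h_k(v^k-w^{k+1})$. By \eqref{state}, \eqref{beta} and \eqref{xi},
$$P^{k+1}=\Lambda_{k+1}\xi+\Delta,\qquad B^{k+1}=a_k(B^k+\beta_kg_k\xi+\Delta),$$
and $P^{k+1}-B^{k+1}+r^k=y^k-u^{k+1}$. Since $v^k\in T^{[\eps_k]}(y^k)$, Lemma \ref{step}(c) applies. With Young's inequality it gives
\begin{align*}
\|P^{k+1}\|^2+\|B^{k+1}\|^2&\le\Lambda_{k+1}^2\|\xi\|^2+\Big(1-\frac\eta5\Big)\|B^k+\beta_kg_k\xi\|^2+\frac{2e_k}\eta\\
&\le\Big(\Lambda_{k+1}^2+\frac{11}\eta\kappa^2g_k^2\Big)\|\xi\|^2+\Big(1-\frac\eta{10}\Big)\|B^k\|^2+\frac{2e_k}\eta .
\end{align*}
We divide by $\Lambda_{k+1}\ge22\kappa^2/\eta^2$, add \eqref{w} and use \eqref{Lambda}:
$$V_{k+1}\le\|w^k\|^2+2\la P^k,\xi\ra-\Lambda_k\|\xi\|^2+\frac{\|B^k\|^2}{\Lambda_k}+\frac{2e_k}{\eta\Lambda_{k+1}}.$$
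Since $2\la P^k,\xi\ra-\Lambda_k\|\xi\|^2\le\|P^k\|^2/\Lambda_k$, this proves \eqref{V}.

At the last step we have $y^N-u^N=\zeta-c_N(v^N-w^N)$, where
$$\zeta=P^N-B^N+\alpha_Nd^N-c_Nw^N+r^N .$$
Hence $\la v^N-w^N,y^N-u^N\ra\ge-\eps_N$ implies $c_N\|v^N-w^N\|\le\|\zeta\|+\sqrt{c_N\eps_N}$. As $\Lambda_N\le C\kappa^2$ and $\|\alpha_Nd^N\|\le\|b^N\|\le\|B^N\|+\kappa\|w^N\|$, we conclude that $c_N^2\|v^N\|^2\le C(\kappa^2V_N+e_N)$. The claim follows by summing \eqref{V} and using the lower bound on $\Lambda_k$.
\end{proof}

\begin{proof}[Proof of the upper bounds on $1/\sigma^*$ in Theorem \ref{main}]
(i) By Proposition \ref{const} and Lemma \ref{closing}, $\sigma$ is admissible if $\sigma(\eta^{-1}\sqrt{\ln m}+C)<1$.

(ii) Suppose first that $\kappa^2\le m$. Choose $l\in\{N-m,\dots,N-1\}$ with $S_l\le F_N$, and apply Proposition \ref{var} with $n=l+1$ and the pair \eqref{minty}. We have $\kappa^2\sum_{j=0}^m(\kappa^2+j)^{-1}\le1+\Psi(\kappa,m)^2$. By \eqref{window} and \eqref{psi}, inequality \eqref{peak} therefore holds with $\rho=C\sigma\Psi(\kappa,m)$ and $K=C\kappa\le C\Psi(\kappa,m)$. Now Lemma \ref{closing} gives the claim.

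For any $\kappa$, the test \eqref{test} implies
\begin{equation}\label{count}
\sum_{k=1}^ne_k\le\sigma^2(m+1)\sum_{k=1}^n\|p^k\|^2 .
\end{equation}
By Lemma \ref{energy} and $\|p^k\|^2\le2S_k$, the tolerance $\sigma$ is admissible if $C\sigma^2m<1$. In view of \eqref{psi}, this settles the case $\kappa^2>m$.

(iii) For $\alpha=0$ and $z\in\zer T$ we have $c_kv^k=r^k-p^k$, so that
\begin{equation}\label{hpe}
\|x^{k+1}-z\|^2-\|x^k-z\|^2=\|r^k\|^2-\|p^k\|^2-2c_k\la v^k,y^k-z\ra\le e_k-\|p^k\|^2 .
\end{equation}
If $\sigma^2(m+1)<1$, then \eqref{hpe} and \eqref{count} give $\sum_ke_k<+\infty$, and Lemma \ref{energy} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
In this proof $C$ may also depend on $\kappa$, and $\sigma\le1$. Put
$$W_\Lambda(X)=\inf\big\{\|w\|^2+\|X-u\|^2/\Lambda:(u,w)\in\gr\partial f\big\}.$$
We claim that for $1\le n'<n$, $\Lambda>0$ and $\Lambda'=\Lambda+(n-n')^2$
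\begin{equation}\label{W}
W_\Lambda(X^n)\le W_{\Lambda'}(X^{n'})+\frac C\Lambda\sum_{k=n'}^{n-1}S_k .
\end{equation}
Given $(u,w)\in\gr\partial f$, let $\theta=(n-n')^2/\Lambda'$, $\xi^{n'}=u+\theta(X^{n'}-u)$ and $\xi^{k+1}=J_{h_k\partial f}(\xi^k)$. As $h_k\ge1$, \eqref{smooth} provides $w^n\in\partial f(\xi^n)$ with
$$\|w^n\|^2\le\|w\|^2+\theta^2\|X^{n'}-u\|^2/(n-n')^2 .$$
By \eqref{state} and Lemma \ref{step}(a) with $a=0$, $Z=(X^k-\xi^k,0)$ and $r=r^k-b^{k+1}$,
$$\|X^{k+1}-\xi^{k+1}\|^2\le\|X^k-\xi^k\|^2+CS_k .$$
Since $\theta^2/(n-n')^2+(1-\theta)^2/\Lambda=1/\Lambda'$, testing $W_\Lambda(X^n)$ with $(\xi^n,w^n)$ proves \eqref{W}.

Fix an integer $s\ge1$ and suppose that $m\ge2(s^2+1)$. Choose $l$ with $m/2\le N-l\le m$ and $S_l\le2F_N$. By \eqref{window} we have $\|d^k\|\le2M_N$ and $S_k\le CM_N^2$ for $l<k\le N$. We apply \eqref{W} backwards from $n=N-s^2$ and $\Lambda=s^2$ down to the index $l+1$, on consecutive blocks of lengths $s,2s,4s,\dots$, the last of which may be shorter. On block number $j\ge0$ we have $\Lambda\ge4^{j-1}s^2$. With \eqref{minty} we obtain
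$$W_{s^2}(X^{N-s^2})\le CF_N+CM_N^2\sum_{j\ge0}\frac{2^js}{4^{j-1}s^2}\le CF_N+\frac{CM_N^2}s .$$
Proposition \ref{var} with $n=N-s^2$ now gives \eqref{peak} with
$$\rho=C\big(s^{-1/2}+\sigma\sqrt{1+\ln s}\big),\qquad K=C .$$
Choosing first $s$ large and then $\sigma_0$ small, both independently of $m$, we can apply Lemma \ref{closing}. The finitely many values $m<2(s^2+1)$ are covered by the upper bound in Theorem \ref{main}(ii), after decreasing $\sigma_0$.
\end{proof}

\subsection{Examples of divergence}

A rotation of speed $\sqrt s$ remembers an error for about $1/s$ iterations. During $m$ iterations the errors can thus serve about $\ln m$ different ranges of speeds, one after the other. This is the idea behind the main example.

\begin{proposition}\label{example}
There are constants $L_0$ and $C$, depending only on $\alpha$, with the following property. If $m/\kappa^2\ge L_0$ and
$$\sigma\,\big(\alpha+(1-\alpha)\kappa\big)\Big(\frac1\eta\sqrt{\ln(m/\kappa^2)}-C\Big)>1,$$
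then Algorithm \ref{alg} has an unbounded run for a skew linear operator on a space of dimension at most $2m+2$. In this run $\alpha_k=\alpha$, $\eps_k=0$ and $c_k\in\{1,\kappa\}$ for all $k$.
\end{proposition}

\begin{proof}
Let $\mu$ be a finitely supported probability measure on $(0,+\infty)$, to be chosen below. We regard $\HH=L^2(\mu;\mathbb C)$ as a real Hilbert space and let $T$ be the multiplication by $\ii\omega$, where $\omega=\omega(s)=(1-\alpha)\sqrt s$. This operator is skew and $\zer T=\{0\}$. With $\eps_k=0$, any choice of $r^k$ determines a step through $y^k=x^{k+1}+r^k$ and
\begin{equation}\label{lin}
(1+\ii c_k\omega)x^{k+1}=x^k+\alpha(x^k-x^{k-1})-\ii c_k\omega r^k .
\end{equation}
A \emph{cycle} consists of $m$ steps of size $1$, followed by one exact step of size $\kappa$. Consider a cycle whose two initial iterates are zero and whose only nonzero error is $r=1$, made $j$ steps before the last step, where $1\le j\le m$. Let $\phi_j(s)$ be the resulting value of $p$ at the last step. This is a continuous function of $s$ which does not depend on $\mu$. Put
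$$\Gamma(\mu)=\sum_{j=1}^m\|\phi_j\|_{L^2(\mu)} .$$

\emph{Step 1: if $\sigma\Gamma(\mu)>1$, there is an unbounded run.} Let $\psi_j=\overline{\phi_j}/\|\phi_j\|$, with $\psi_j=0$ if $\phi_j=0$. The vector $\pi=\sum_j\phi_j\psi_j$ satisfies $\|\pi\|\ge\la\pi,1\ra=\Gamma(\mu)$. We start with an exact step from $x^0=x^1\ne0$, so that $p^1\neq0$, and continue in cycles. In the cycle that follows step $k$ we choose
$$r^{k+m+1-j}=\pm\sigma\|p^k\|\psi_j\qquad(1\le j\le m),$$
with one common sign. These errors satisfy \eqref{test}. By linearity, $p^{k+m+1}=\tilde p\pm\sigma\|p^k\|\pi$, where $\tilde p$ does not depend on the sign. For one of the two signs we get $\|p^{k+m+1}\|\ge\sigma\Gamma(\mu)\|p^k\|$. At exact steps $p^k=x^{k+1}-x^k$, so the run is unbounded.

\emph{Step 2: the responses $\phi_j$.} Put $t=\sqrt s$. The characteristic equation of \eqref{lin} with $c_k=1$ is $(z-1)(z-\alpha)=-\ii\omega z^2$. For small $t$ its roots are
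$$\lambda=1-\ii t-\frac{1+\eta}2t^2+O(t^3),\qquad\nu=\alpha+O(t).$$
In particular, $|\lambda|^2=1-\eta s+O(s^{3/2})$. If the error is made at time $0$, then the iterates up to time $j$ are
$$x_n=A(\lambda^n-\nu^n),\qquad A=\frac{-\ii\omega}{(1+\ii\omega)(\lambda-\nu)}=-\ii t(1+O(t)),$$
with the convention $0^0=1$. The last step gives $(1+\ii\kappa\omega)\phi_j=\alpha(x_j-x_{j-1})-\ii\kappa\omega x_j$. The contribution of the root $\lambda$ to $\phi_j$ is
$$\phi_j^0=\frac{A\lambda^{j-1}\big(\alpha(\lambda-1)-\ii\kappa\omega\lambda\big)}{1+\ii\kappa\omega}.$$
Let $\bar\kappa=\alpha+(1-\alpha)\kappa$. There is $s_0\in(0,1/3]$, depending only on $\alpha$, such that for $\kappa^2s\le s_0$ we have $|\nu|\le1/2$ and $\phi_j^0=-\bar\kappa s\lambda^j(1+O(\kappa t))$. In this range $|\phi_j-\phi_j^0|\le C2^{-j}$ and
\begin{equation}\label{phi}
|\phi_j^0(s)|^2\ge\bar\kappa^2s^2\exp(-\eta js)\big(1-C\kappa\sqrt s-Cjs^{3/2}\big).
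\end{equation}
We take $C\ge s_0^{-1/2}$, so that the right-hand side is negative for $s>s_0/\kappa^2$.

\emph{Step 3: the choice of $\mu$.} Let $L_0>1/s_0$ and $\ell=\ln(m/\kappa^2)\ge1$. Let $\mu_0$ be the probability measure proportional to $ds/s$ on $[1/m,s_0/\kappa^2]$. The mass of $ds/s$ on this interval is at most $\ell$. Hence \eqref{phi} gives
\begin{align*}
\|\phi_j^0\|_{L^2(\mu_0)}^2&\ge\frac{\bar\kappa^2}\ell\Big(\int_0^\infty s\exp(-\eta js)\big(1-C\kappa\sqrt s-Cjs^{3/2}\big)\,ds-\int_0^{1/m}s\,ds\Big)\\
&\ge\frac{\bar\kappa^2}{\ell\eta^2j^2}\Big(1-\frac{C\kappa}{\sqrt j}-\frac{j^2}{m^2}\Big).
\end{align*}
As $\sqrt{\max\{1-x,0\}}\ge1-x$ for $x\ge0$, it follows that
$$\Gamma(\mu_0)\ge\frac{\bar\kappa}{\eta\sqrt\ell}\sum_{\kappa^2\le j\le m}\frac1j\Big(1-\frac{C\kappa}{\sqrt j}-\frac{j^2}{m^2}\Big)-C\ge\frac{\bar\kappa(\ell-C)}{\eta\sqrt\ell}-C\ge\bar\kappa\Big(\frac{\sqrt\ell}\eta-C\Big).$$
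The vector $(\int|\phi_j|^2d\mu_0)_{j=1}^m$ lies in the convex hull of the compact curve $\{(|\phi_j(s)|^2)_{j=1}^m:1/m\le s\le s_0/\kappa^2\}$ in $\mathbb R^m$. By Carath\'eodory's theorem, some probability measure $\mu$ with at most $m+1$ atoms has the same $m$ integrals. Then $\Gamma(\mu)=\Gamma(\mu_0)$, and Step 1 applies.
\end{proof}

\begin{proof}[Proof of the lower bounds on $1/\sigma^*$ in Theorem \ref{main}]
We always have $\sigma^*\le1$. Indeed, if $T$ is the normal cone operator of $\{0\}$ in $\mathbb R$, then $x^k=(-1)^k$, $y^k=0$ and $\eps_k=0$ define a run with $\sigma=1$.

(i) For $m\ge L_0$ apply Proposition \ref{example} with $\kappa=1$. The remaining values of $m$ are absorbed by the constant.

(ii) After enlarging $L_0$, Proposition \ref{example} gives
$$1/\sigma^*\ge\frac\kappa3\sqrt{\ln(m/\kappa^2)}\ge\Psi(\kappa,m)/C\qquad\text{if }m/\kappa^2\ge L_0 .$$
If $m/\kappa^2<L_0\le m$, we use the example for $\kappa'=\sqrt{m/L_0}\in[1,\kappa)$ and get $1/\sigma^*\ge\sqrt m/C$. If $m<L_0$, then $1/\sigma^*\ge1\ge\sqrt{m/L_0}$. In both cases \eqref{psi} gives the claim.

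(iii) Let $\sigma^2=1/(m+1)$, $\HH=\mathbb C$ and $Tx=\ii x$. For $\eps_k=0$, \eqref{hpe} reads $|x^{k+1}|^2=|x^k|^2+|r^k|^2-|p^k|^2$. Suppose that $|x^k|=1$ and take $c_k=1-\sigma$ and $y^k=x^k/(1+\ii)$. Then $p^k=-\ii y^k$ and $r^k=\sigma p^k$, so $|p^k|^2=1/2$ and $|x^{k+1}|^2=(1+\sigma^2)/2$. In each of the next $m$ steps take $y^j=x^j$ and $c_j=\sigma/(\sqrt2\,|x^j|)$. Then $|r^j|^2=\sigma^2|p^k|^2$, so \eqref{test} holds, and the squared modulus of the iterate increases by $\sigma^2/2$. Thus $|x^{k+m+1}|=1$ and the construction can be repeated. The step sizes are periodic and $|x^j|^2\ge1/2$ for all $j$, whereas $\zer T=\{0\}$.
\end{proof}

\begin{remark}
The logarithmic regime cannot be reached by an argument that derives boundedness of the iterates from $\la v^k,y^k-z\ra\ge-\eps_k$, $z\in\zer T$, and from no other information on $T$, as is done in \cite{ss,bc}. Replace $(c_k,v^k,\eps_k)$ by $(1,c_kv^k,c_k\eps_k)$ in the run of Proposition \ref{example} with $\kappa=\sqrt{m/L_0}$. This inequality, the test and the update rule are preserved, and the step sizes are now constant. Yet the iterates are unbounded for a tolerance of order $m^{-1/2}$.
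\end{remark}

\begin{remark}
The assumption $\kappa<+\infty$ cannot be dropped from Theorem \ref{convex}. Let $f(x)=x^2/(2m)$ on $\mathbb R$, for which $v\in(\partial f)^{[\eps]}(y)$ means $|v-y/m|\le2\sqrt{\eps/m}$. Take $\alpha_k=0$ and $r^k=0$ throughout, and begin with an exact step from $x^1>0$. After a step of length $M$, perform $m$ steps with $c=1$, $2\eps=\sigma^2M^2$ and $v=y/m-2\sqrt{\eps/m}$. Each of them satisfies $(1+1/m)x^+=x+\sigma M\sqrt{2/m}$, so they lead to a point $x\ge\sigma M\sqrt{m/2}$. An exact step with $c=m$ then has length $x/2$. Repeating this produces an unbounded run as soon as $\sigma^2>8/m$.
\end{remark}

\end{document}
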